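\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ds}{d^*_\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Active Learning for Exact Community Detection on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential degree of a node is the margin by which its own community wins
the vote of its neighbors. Gadde, En Gad, Avestimehr and Ortega showed that, in
the stochastic block model, sampling the labels of the nodes of small
differential degree is enough to recover every label. We ask what remains of
this statement when the graph is arbitrary. Let $\bar d_m$ be the mean of the
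$m$ smallest differential degrees and $\bar\lambda_r$ the mean of the $r$
largest adjacency eigenvalues. We show that if
$\bar d_1+\bar d_m>2\bar\lambda_r$ holds with a fixed relative slack, then an
efficient algorithm recovers all labels exactly from $m+O(r\log^2 r)$ samples
on average. The bound depends neither on the number of nodes nor on the number
or sizes of the communities. If every differential degree exceeds
$\bar\lambda_r$, one batch of $O(r\log^2r)$ labels suffices, even when nearly
half of the edges are cut. The inequality cannot be relaxed, the coefficient
of $m$ is optimal, and the dependence on $r$ is optimal up to the logarithms.
\end{abstract}

\section{Introduction}

Community detection is best understood in the stochastic block model (SBM).
Suppose there are two communities and each node has on average $a\ln n$
neighbors in its own and $b\ln n$ in the other. The graph then determines the
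partition asymptotically almost surely (a.a.s.) exactly when
$(\sqrt a-\sqrt b)^2\ge1$~\cite{ABH,MNS}. Below this threshold some nodes
disagree with the majority of their neighbors, and the graph gives no way to
identify them.

Gadde, En Gad, Avestimehr and Ortega~\cite{GEAO} observed that a learner who may
sample labels can get around this obstacle. If no node loses the vote of its
neighbors by more than $\ell$, then a vote won by more than $\ell$ can be
trusted, and only the remaining nodes need to be sampled. The votes, however,
are cast by the unknown labels themselves. In~\cite{GEAO} this circularity is
broken by an initial clustering whose accuracy rests on the SBM.

The bound $\ell$ makes sense for any labeling of any graph, which suggests the
following question. \emph{If all we know is that no node loses its vote by
more than $\ell$, how many labels are needed for exact recovery?} An initial
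clustering is no longer available, since one graph can carry exponentially
many unrelated labelings in which every node wins comfortably.

We show that the randomness of the graph can be replaced by one inequality
between differential degrees and eigenvalues,
\begin{equation}\label{eq:head}
\bar d_1+\bar d_m>2\bar\lambda_r .
\end{equation}
Under~\eqref{eq:head}, $m$ labels pay for the nodes with close votes, and an
additive overhead that is nearly linear in $r$ pays for having no model. Our
algorithm solves a sequence of concave programs and samples nodes at which the
solution is fractional. We also show that the nodes with close votes must be
sampled on every graph, and that linearly many labels can be needed as soon
as~\eqref{eq:head} fails by $o(1)$. As an application, sub-linear label
complexity extends from the SBM to random graphs with unknown and very uneven
edge probabilities.

\noindent\textbf{Prior work.}
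The closest work is~\cite{GEAO}, whose authors suggest that their approach may
be useful beyond the SBM. Later results treat other specific models, such as
the geometric block model~\cite{CTL} or the SBM with queries for network
data~\cite{BMOT}.

For arbitrary graphs, the standard guarantees are of two kinds. The first
depends on the cut. Label selection bounds the number of errors in terms of
the cut size~\cite{GB,JMP}, and the bound for exact recovery by
S$^2$~\cite{DNZ} exceeds the number of nodes incident to a cut edge. In the SBM
that is almost every node. The second kind treats the labeling as a graph
signal. A signal in the span of $r$ eigenvectors is determined by $r$
samples~\cite{AEAO}, or by $O(r\log r)$ random ones~\cite{PTGV}, while
approximately bandlimited signals are recovered approximately~\cite{CVSK}. We
assume neither a small cut nor a small bandwidth. One can also estimate each
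vote separately from a uniform sample, as in~\cite{AKK}. At degree $d$ this
takes order $(n/d)\ln n$ labels, which is not sub-linear at logarithmic degree.

Several of our tools have precedents. Splitting off the top eigenspace is the
idea behind threshold-rank algorithms~\cite{ABS}, and spectral control of local
corrections appears in~\cite{AK}. Our batch is drawn according to a variant of
leverage scores~\cite{PTGV}, and we measure a shrinking residual with fresh
samples as in the golfing scheme~\cite{Gross}. We know of no earlier result
that derives exact recovery from a condition like~\eqref{eq:head}.

\section{Background and Main Result}

Let $G$ be a known undirected graph, possibly weighted, on a set $V$ of $n$
nodes. Its adjacency matrix $A$ has eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. For $1\le r\le n$ put
$\bar\lambda_r=(\lambda_1+\dots+\lambda_r)/r$. The unknown labeling
$\sigma\colon V\to\{1,\dots,K\}$, $K\ge2$, is fixed, and sampling $v$ reveals
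$\sigma_v$. Until Section~\ref{sec:random}, the only randomness is that of the
algorithm.

\begin{definition}[Differential Degree]
The differential degree of a node $v$ is
\[
\ds(v)=\sum_{u:\,\sigma_u=\sigma_v}A_{uv}
-\max_{j\ne\sigma_v}\sum_{u:\,\sigma_u=j}A_{uv}.
\]
We call $\sigma$ \emph{$\ell$-stable} if $\ds(v)\ge-\ell$ for all $v$.
\end{definition}
For $K=2$ this is the differential degree of~\cite{GEAO}, and $\ell$ plays the
role of their critical differential degree. We allow $\ell<0$, which says that
every node wins its vote by at least $|\ell|$.

\begin{definition}[Counting Close Votes]
Let $N_\sigma(y)=|\{v:\ds(v)\le y\}|$. Let $\bar d_m$ be the mean of the $m$
smallest differential degrees, and let $m_\sigma(t)$ be the least $m$ with
$\bar d_m>t$, or $n$ if there is none.
\end{definition}

\begin{theorem}[Sufficient Condition]\label{th:suf}
Let $0<\delta\le1/2$, and let $\ell,t,r$ satisfy $t+\ell\ge0$ and
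$t-\ell>2\bar\lambda_r$. Put
\[
\kappa=1+\frac{2(t+\ell)}{t-\ell-2\bar\lambda_r}.
\]
Given these parameters, Algorithm~\ref{alg} runs in polynomial time. It
samples a non-adaptive batch of expected size
\[
O\big(\kappa r\,\log(2\kappa r)\,\log(\kappa r/\delta)\big),
\]
with an absolute constant, and then $J$ nodes one at a time. If $t=-\ell$ then
$J=0$. For every $\ell$-stable $\sigma$ there is an event $\mathcal E$ of
probability at least $1-\delta$ on which the output is $\sigma$, and
\begin{equation}\label{eq:J}
\E[J\mathbf 1_{\mathcal E}]\le
\min\Big\{m_\sigma(t),\ \inf_{y>t}\frac{y+\ell}{y-t}N_\sigma(y)\Big\}.
\end{equation}
\end{theorem}

Under~\eqref{eq:head} one may take $\ell=-\bar d_1$ and $t$ just below
$\bar d_m$ (or $t=-\ell$ if $\bar d_m=\bar d_1$). Then $\kappa$ is bounded
whenever the slack in~\eqref{eq:head} is a fixed fraction of
$\bar d_m-\bar d_1$. The algorithm does not need to know $m$. The case
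$t=-\ell$ has $\kappa=1$ and requires no slack.

\begin{corollary}\label{cor:pure}
Let $h>\bar\lambda_r$. Any labeling whose differential degrees are all at least
$h$ is recovered exactly, with probability $1-\delta$ and in polynomial time,
from a non-adaptive batch of expected size $O(r\log(2r)\log(r/\delta))$.
\end{corollary}

For example, let $G$ be $d$-regular with $\rho$ eigenvalues above $\gamma d/2$,
and let every node win its vote by $\gamma d$. Then
$\bar\lambda_r\le\gamma d/2+\rho d/r$, so any $r>2\rho/\gamma$ works. For fixed
$\rho$, $\gamma$ and $\delta$, a bounded number of labels determines all $n$.

The next theorem bounds the cost from below on each graph.

\begin{theorem}[Necessary Condition]\label{th:nec}
Let $G$ be unweighted. Suppose an algorithm recovers each $\ell$-stable
labeling of $G$ with probability at least $1-\delta$. Then on every
$(\ell-2)$-stable $\sigma$ it samples at least $(1-2\delta)N_\sigma(\ell)$
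nodes in expectation, even if only successful runs are counted.
\end{theorem}

\begin{remark}
For $\ell>0$, take $t=2\ell+4\bar\lambda_r$ and $y=2t$ in
Theorem~\ref{th:suf}, so that $\kappa\le7$. For fixed $\delta$ the cost of such
a labeling then lies between $(1-2\delta)N_\sigma(\ell)$ and
$\frac52N_\sigma(4\ell+8\bar\lambda_r)+O(r\log^2(2r))$.
\end{remark}

Say that a family of labelings \emph{needs} $B$ labels if no algorithm with a
smaller budget, even an adaptive one that knows the family, recovers each
member with probability $2/3$.

\begin{theorem}[Sharpness]\label{th:sharp}
Already for $K=2$:
\begin{itemize}
\item[(a)] Let $\ell,t$ be integers of equal parity with $t\ge|\ell|$. There are
unweighted graphs with $n\to\infty$, and families of $\ell$-stable labelings
that need $\Omega(n)$ labels, although $\bar d_m\ge t-o(1)$ and
$2\bar\lambda_r\le t-\ell+o(1)$ for $m=r=\lceil n^{2/3}\rceil$.
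\item[(b)] In Corollary~\ref{cor:pure}, $r-1$ labels can be needed. In
Theorem~\ref{th:suf}, $m_\sigma(t)$ cannot be replaced by $c\,m_\sigma(t)$ for
any $c<1$.
\item[(c)] There are weighted graphs with only $O(\log n)$ positive eigenvalues
on which the labelings with $\bar d_1>0$ need $\Omega(n)$ labels.
\end{itemize}
\end{theorem}

By (a), condition~\eqref{eq:head} is sharp. By (c), it matters that the
eigenvalues are averaged: the number of eigenvalues above $\bar d_1$ can be
exponentially smaller than the label complexity.

Section~\ref{sec:suf} proves Theorem~\ref{th:suf}, and Section~\ref{sec:nec}
proves Theorems~\ref{th:nec} and~\ref{th:sharp}.

\section{Sufficient Condition}\label{sec:suf}

We represent $\sigma$ by its $n\times K$ indicator matrix $Y$, and use the
Frobenius inner product and norm. Suppose a second labeling $\tau$, with
indicator matrix $T$, differs from $\sigma$ on a set $U$. Then $R=Y-T$ satisfies
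\[
\|R\|^2=2|U|,\qquad
\ip{R}{AR}\ge\sum_{v\in U}\big(\ds(v)+d^*_\tau(v)\big).
\]
So the \emph{difference} of two labelings with large differential degrees has
a substantial component in the top eigenspace, however small $U$ is. That
component can be measured with few samples. The algorithm uses such
measurements to halve the number of mistakes repeatedly.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$, and put
\begin{gather*}
\theta=\lambda_r,\qquad L=\sum_{i\le r}(\lambda_i-\theta)u_iu_i^{\top},\\
w=t+\ell,\qquad \mu=\frac{t-\ell}{2}-\theta .
\end{gather*}
The hypotheses give $w\ge0$, $\mu>0$, $L\succeq0$, and
\begin{equation}\label{eq:basic}
A-\theta I\preceq L,\qquad \operatorname{tr}L\le r\mu,\qquad
1+w/\mu\le\kappa .
\end{equation}
Write $\|Z\|_L^2=\ip{Z}{LZ}$.

For $Q\subseteq V$, let $\mathcal P(Q)$ be the set of $n\times K$ matrices $X$
whose rows $X_v$ are probability vectors, with $X_v=Y_v$ for $v\in Q$. Given an
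estimate $W$ of $Y$, we maximize
\[
F_W(X)=\ip{X}{(A-\theta I)X}-\frac w2\|X\|^2-2\|X-W\|_L^2
\]
over $\mathcal P(Q)$. This function is concave by~\eqref{eq:basic}. The
\emph{uncertainty} of $X$ at $v$ is $g_v=1-\|X_v\|^2\ge0$, and we write
$\Gamma=\sum_vg_v$. Note that $g_v=0$ on $Q$.

The algorithm has one stage for each \emph{scale}
$k=2^{\lceil\log_2n\rceil},\dots,2,1$, and the batch has one part $S_k$ for
each scale. To define these parts, put $p_v=L_{vv}/\mu$ and
\[
\alpha=\frac1{256\kappa},\quad H=1+2\log_2\frac r\alpha,\quad
\Lambda=\frac1\alpha\ln\frac{2rH}{\alpha\delta}.
\]
Let $V_k=\{v:\alpha\le kp_v\le r^2/\alpha\}$, and call $k$ \emph{active} if
$\sum_{v\in V_k}p_v>\alpha$. For active $k$, include each $v\in V_k$ in $S_k$
with probability $\pi_v=\min(1,\Lambda p_v)$, independently over all $v$ and
$k$. For other $k$ let $S_k=\emptyset$.

Each node lies in at most $H$ of the sets $V_k$, and $\sum_vp_v\le r$. Hence
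there are at most $rH/\alpha$ active scales, and
$\E\sum_k|S_k|\le\Lambda rH$. This is the batch size claimed in
Theorem~\ref{th:suf}.

Below, $T$ is the indicator matrix of the current labeling $\tau$, and
$R^{(v)}$ is the matrix that agrees with $Y-T$ in row $v$ and is zero
elsewhere. It is known once $v$ has been sampled.

\begin{algorithm}
\caption{Exact recovery of an $\ell$-stable labeling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, $K$, $\ell$, $t$, $r$, $\delta$
\STATE Draw the sets $S_k$ and sample their labels.
\STATE Let $\tau$ be a constant labeling and $Q=\emptyset$.
\FOR{$k=2^{\lceil\log_2n\rceil},\dots,2,1$}
\STATE $W\leftarrow T+\sum_{v\in S_k}R^{(v)}/\pi_v$.\label{line:W}
\STATE $X\leftarrow$ a maximizer of $F_W$ over $\mathcal P(Q)$.
\WHILE{$w>0$ and $\Gamma>k/(2\kappa)$}
\STATE Draw $v$ with probability $g_v/\Gamma$ and sample it.\label{line:draw}
\STATE Add $v$ to $Q$ and recompute $X$.
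\ENDWHILE
\STATE $\tau_v\leftarrow\arg\max_jX_{vj}$ for all $v$.
\ENDFOR
\RETURN $\tau$
\end{algorithmic}
\end{algorithm}

The analysis rests on two propositions. The first says that, when $W$ is
accurate, a solution with little uncertainty is nearly correct, and a solution
with much uncertainty places it on nodes of small \emph{true} differential
degree.

\begin{proposition}\label{pr:key}
Let $\sigma$ be $\ell$-stable, let $W$ and $Q$ be arbitrary, and let $X$
maximize $F_W$ over $\mathcal P(Q)$. Put $e_v=1-X_{v,\sigma_v}$. Then
\begin{align}
\mu\sum_ve_v&\le\|W-Y\|_L^2+\frac w2\Gamma,\label{eq:err}\\
\sum_v\big(\ds(v)-t\big)g_v&\le2\|W-Y\|_L^2-\mu\Gamma.\label{eq:unc}
\end{align}
\end{proposition}

\begin{proof}
Let $Z=Y-X$ and $c=\theta+w/2$. Since $Y\in\mathcal P(Q)$, the derivative of
$F_W$ at $X$ in the direction $Z$ is not positive:
\begin{equation}\label{eq:foc}
\ip{Z}{AX}-c\ip{Z}{X}-2\ip{Z}{L(X-W)}\le0 .
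\end{equation}
Substitute $X=Y-Z$ in the first and last terms, and use
$\ip{Z}{AZ}\le\theta\|Z\|^2+\|Z\|_L^2$. This gives
\begin{align}
&\ip{Z}{AY}-\theta\|Z\|^2-c\ip{Z}{X}\notag\\
&\qquad\le2\ip{Z}{L(Y-W)}-\|Z\|_L^2\le\|W-Y\|_L^2.\label{eq:mid}
\end{align}
We bound the left side row by row. First,
\begin{align*}
\ip{Z_v}{(AY)_v}
&=\sum_{j\ne\sigma_v}X_{vj}\big((AY)_{v,\sigma_v}-(AY)_{vj}\big)\\
&\ge e_v\,\ds(v).
\end{align*}
Next, $\|Z_v\|^2=2e_v-g_v$ and $\ip{Z_v}{X_v}=g_v-e_v$. Since
$c-2\theta=\ell+\mu$ and $c-\theta=w/2$, inequality~\eqref{eq:mid} yields
\begin{equation}\label{eq:key}
\sum_v\big(\ds(v)+\ell+\mu\big)e_v\le\|W-Y\|_L^2+\frac w2\Gamma .
\end{equation}
By stability, each coefficient on the left is at least $\mu$, which
proves~\eqref{eq:err}. Also $e_v\ge g_v/2$, because $\|Z_v\|^2\ge0$. Inserting
this in~\eqref{eq:key} and using $\ell-w=-t$ proves~\eqref{eq:unc}.
\end{proof}

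The second proposition shows that $W$ is accurate. We use Bernstein's
inequality in Hilbert space, which follows from~\cite[Thm.~3.4]{Pinelis}: if
$\xi_i$ are independent and centered, $\|\xi_i\|\le B$, and
$\sum_i\E\|\xi_i\|^2\le s^2$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_i\xi_i\Big\|\ge x\Big)\le
2\exp\Big(-\frac{x^2}{2s^2+2Bx/3}\Big).
\end{equation}

\begin{proposition}\label{pr:est}
Fix a scale $k$ and a labeling $\tau$ with at most $k$ mistakes. The matrix $W$
of line~\ref{line:W} satisfies
\begin{equation}\label{eq:good}
\|W-Y\|_L^2\le\frac{\mu k}{8\kappa}
\end{equation}
surely if $k$ is not active, and with probability at least
$1-\alpha\delta/(rH)$ if it is.
\end{proposition}

\begin{proof}
Write $[Z]=\|Z\|_L/\sqrt\mu$, the Euclidean norm of $(L/\mu)^{1/2}Z$.
By~\eqref{eq:basic}, $[Z]^2\le r\|Z\|^2$. If $\tau_v\ne\sigma_v$ then
$\|R^{(v)}\|^2=2$ and $[R^{(v)}]^2=2p_v$; otherwise $R^{(v)}=0$. We split the
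rows of $W-Y$ into three groups.

\emph{Rows with $kp_v<\alpha$.} These are not in $S_k$, and at most $k$ of them
are nonzero. By the triangle inequality they contribute at most
$k\sqrt{2\alpha/k}=\sqrt{2\alpha k}$ to $[W-Y]$.

\emph{Rows with $kp_v>r^2/\alpha$.} These are not in $S_k$ either. As
$\sum_vp_v\le r$, there are at most $\alpha k/r$ of them. They contribute at
most $\sqrt{r\cdot2\alpha k/r}=\sqrt{2\alpha k}$.

\emph{Rows in $V_k$.} If $k$ is not active, the triangle and Cauchy--Schwarz
inequalities bound their contribution by
$(2k\sum_{v\in V_k}p_v)^{1/2}\le\sqrt{2\alpha k}$. If $k$ is active, they form
the sum of the independent centered matrices
\[
\xi_v=\big(\mathbf 1_{v\in S_k}/\pi_v-1\big)R^{(v)},\qquad v\in V_k .
\]
Such a term vanishes unless $\tau_v\ne\sigma_v$ and $\pi_v=\Lambda p_v<1$. In
that case
\[
[\xi_v]\le\frac{\sqrt{2p_v}}{\Lambda p_v}\le\frac{\sqrt{2k/\alpha}}{\Lambda},
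\qquad \E[\xi_v]^2\le\frac{2p_v}{\pi_v}=\frac2\Lambda .
\]
Apply~\eqref{eq:bern} with $s^2=2k/\Lambda$, $B=\sqrt{2k/\alpha}/\Lambda$ and
$x=2\sqrt{2\alpha k}$. The exponent equals $-6\alpha\Lambda/5$, so the
contribution exceeds $x$ with probability at most
$2e^{-\alpha\Lambda}=\alpha\delta/(rH)$.

Outside this event $[W-Y]\le4\sqrt{2\alpha k}$, and
$32\alpha=1/(8\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suf}]
Call stage $k$ \emph{good} if~\eqref{eq:good} holds, and let $\mathcal E$ be
the event that all stages are good. Line~\ref{line:draw} never draws a node of
$Q$, so every loop terminates. If $t=-\ell$ then $w=0$ and $J=0$.

\emph{Correctness.} At the end of a stage, $w=0$ or $\Gamma\le k/(2\kappa)$. If
the stage is good, then~\eqref{eq:err} and~\eqref{eq:basic} give
\[
\sum_ve_v\le\frac{k}{4\kappa}\Big(1+\frac w\mu\Big)\le\frac k4 .
\]
A node that is rounded wrongly has $e_v\ge1/2$, so the new $\tau$ has at most
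$k/2$ mistakes. On $\mathcal E$ the last stage therefore leaves none.

If all stages before stage $k$ are good, it starts from a labeling with at
most $k$ mistakes. Everything computed in those stages is independent of
$S_k$. Proposition~\ref{pr:est} thus bounds the probability that stage $k$ is
the first one that is not good. Summing over the at most $rH/\alpha$ active
scales gives $\Pr(\mathcal E)\ge1-\delta$.

\emph{Number of labels.} Let $v_1,\dots,v_{J'}$ be the nodes drawn in
line~\ref{line:draw} before any stage fails to be good. Then $J'=J$ on
$\mathcal E$. The event $\{J'\ge i\}$ is determined by the history preceding
the $i$-th draw. On this event~\eqref{eq:good} holds and $\Gamma>k/(2\kappa)$,
so the right side of~\eqref{eq:unc} is negative. The conditional expectation
of $\ds(v_i)$ is therefore at most $t$. Since the $v_i$ are distinct, for every
$y>t$,
\[
(y-t)\,\E J'\le\E\sum_{i\le J'}\big(y-\ds(v_i)\big)
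\le\sum_v\big(y-\ds(v)\big)_+ .
\]
The last sum is at most $(y+\ell)N_\sigma(y)$. If $\bar d_m>t$, take for $y$
the $m$-th smallest differential degree. Then $y>t$ and the sum equals
$m(y-\bar d_m)<m(y-t)$. Together with $J\le n$, this proves~\eqref{eq:J}.

\emph{Running time.} The algorithm computes one eigendecomposition and solves
$O(n)$ concave quadratic programs. Exact maximizers are not required. We used
only~\eqref{eq:foc}, and both arguments above tolerate an additive error of
$\mu k/(8\kappa)$ there. Convex programming reaches this accuracy in
polynomial time.
\end{proof}

\begin{remark}
For irregular graphs one may prefer relative margins. Let
$\Omega=\operatorname{diag}(\omega_v)$ with $\omega_v\ge1$, for instance the
degrees. Theorem~\ref{th:suf} also holds for the margins $\ds(v)/\omega_v$ and
the eigenvalues of $\Omega^{-1/2}A\Omega^{-1/2}$. Use this matrix in place of
$A$, and multiply every $n\times K$ matrix on the left by $\Omega^{1/2}$. This
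multiplies $e_v$ and $g_v$ by $\omega_v$. Let $k$ bound the total weight of the
mistakes, starting above $\sum_v\omega_v$, and define the three groups of rows
through $kp_v/\omega_v$. A mistake now has $[R^{(v)}]^2=2\omega_vp_v$, the
second group has total weight at most $\alpha k/r$, and the bounds on all
three contributions are unchanged.
\end{remark}

\section{Necessary Condition}\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Let $\ds(v)\le\ell$. Since also $\ds(v)\ge2-\ell$, we have $\ell\ge1$. Obtain
$\sigma'$ from $\sigma$ by moving $v$ to the competing community in which it
has the most neighbors. Then $d^*_{\sigma'}(v)\ge\min(0,-\ds(v))\ge-\ell$, and
every other differential degree drops by at most $2$. So $\sigma'$ is
$\ell$-stable.

A run on $\sigma$ that outputs $\sigma$ without sampling $v$ is, with the same
random choices, a failed run on $\sigma'$. Such runs have probability at most
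$\delta$. With probability at least $1-2\delta$, the run on $\sigma$ therefore
both succeeds and samples $v$. Summing over $v$ finishes the proof.
\end{proof}

For Theorem~\ref{th:sharp} we use a standard search bound. Suppose
$\sigma^1,\dots,\sigma^q$ differ from a common labeling $\sigma^0$ on disjoint
nonempty sets. Fix the random choices of an algorithm with budget $B$, and run
it on $\sigma^0$. It touches at most $B$ of the sets. On each remaining
$\sigma^i$ it makes the same run, so it is correct on at most $B+1$ members of
the family. The family thus needs $2q/3-1$ labels.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) Put $h=(t-\ell)/2$ and $x=(t+\ell)/2$. Take $q$ disjoint cliques of size
$h+1$, and $x$ hubs, each adjacent to all clique nodes. Let $\sigma^i$ give
label $2$ to clique $i$ and label $1$ to everything else. The differential
degree is $h-x=-\ell$ in clique $i$ and $h+x=t$ in the other cliques. At a hub
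it is $(q-2)(h+1)$, which exceeds $t$ for large $q$. Hence
$\bar d_m\ge t-2x(h+1)/m$.

The cliques have largest eigenvalue $h$. The hub edges form a complete
bipartite graph, whose positive eigenvalues sum to at most $\sqrt{xn}$. The
sum of the $r$ largest eigenvalues is subadditive, so
$\bar\lambda_r\le h+\sqrt{xn}/r$. The search bound gives
$\Omega(q)=\Omega(n)$.

(b) Take $r-1$ disjoint cliques of size $h+1\ge2$. Then $\bar\lambda_r<h$, and
the $2^{r-1}$ labelings that are constant on cliques have all differential
degrees equal to $h$. With its random choices fixed, an algorithm with budget
$B$ is correct on at most $2^B$ of them. So $r-1$ labels are needed.

For the second claim, take $h$ isolated nodes and one clique of size $h+1$.
The labelings that are constant on the clique are $0$-stable and need $h$
labels by the same count. Choose $r=\lceil\sqrt h\rceil$ and $t=4h/r$. Then
$\bar\lambda_r\le h/r$ and $\kappa\le5$, so the batch has expected size $o(h)$.
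For $m\ge h$ we have $\bar d_m=h(1-h/m)$, so $m_\sigma(t)=(1+o(1))h$. Suppose
the bound held with a factor $c<1$, and fix $c'\in(c,1)$ and
$\delta<1-c/c'$. By Markov's inequality, a budget of $c'h$ would succeed with
probability bounded away from zero. But it succeeds on at most a fraction
$2^{c'h-h}$ of the family.

(c) Let $h=\lceil256\ln q\rceil$. There are $q$ words in $\{1,\dots,16\}^h$, any
two of which agree in at most $h/8$ positions. Indeed, by Hoeffding's
inequality a random pair violates this with probability at most
$e^{-h/128}\le q^{-2}$.

Create two twin nodes for each word. Join any two distinct nodes by an edge
whose weight is the number of agreements of their words. This matrix has the
form $UU^\top-hI$, where $U$ has $16h$ columns. Now add two hubs. Join the
first hub to each twin $v$ with weight $o_v$, the total weight from $v$ to the
other pairs, and join the hubs to each other with weight $h+\sum_vo_v$. By
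interlacing there are at most $16h+2=O(\log n)$ positive eigenvalues.

Let $\sigma^i$ give label $2$ to the hubs and to pair $i$, and label $1$ to the
rest. The differential degree is $h$ in pair $i$, at least $h$ at the hubs,
and at least $h-4\cdot h/8>0$ elsewhere. The search bound applies with
$q=(n-2)/2$.
\end{proof}

\section{Application to Random Graphs}\label{sec:random}

We return to logarithmic degrees. Let $a>b>0$ satisfy
\begin{equation}\label{eq:range}
(\sqrt a-\sqrt b)^2<1<(a-b)\ln(a/b),
\end{equation}
and define
\[
I(x)=\sup_{z\in\mathbb R}\big\{a+b-ae^{-z}-be^{z}-zx\big\}.
\]
For $x<a-b$ the supremum is attained at some $z>0$, and $I$ is continuous and
strictly decreasing. Moreover $I(0)=(\sqrt a-\sqrt b)^2$ and $I(a-b)=0$. The
substitution $z\mapsto\ln(a/b)-z$ gives $I(-x)=I(x)+x\ln(a/b)$.
By~\eqref{eq:range} there is therefore a unique $x_0\in(0,a-b)$ with
$I(-x_0)=1$. Put
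\[
s=x_0\ln(a/b)=1-I(x_0)<1 .
\]

\begin{corollary}\label{cor:random}
Fix $K$, $\nu\in[0,1)$ and $\epsilon>0$. Let $G$ have independent edges with
unknown probabilities $P_{uv}\le n^{\nu-1+o(1)}$. Suppose that, uniformly over
the nodes, the expected number of neighbors is $O(\ln n)$ in total, at least
$(a-o(1))\ln n$ in the node's own community, and at most $(b+o(1))\ln n$ in
each other community. Then $n^{\max(s,\nu)+\epsilon}$ labels suffice to recover
$\sigma$ a.a.s.\ in polynomial time.
\end{corollary}

\begin{proof}
For fixed $x<a-b$, Chernoff's bound and a union bound over the competing
communities give $\Pr(\ds(v)\le x\ln n)\le n^{-I(x)+o(1)}$. Take a small
$\eta>0$, and set
\[
(\ell,t,y)=(x_0+\eta,\ x_0+2\eta,\ x_0+3\eta)\ln n .
\]
Since $I(-x_0-\eta)>1$, the labeling is a.a.s.\ $\ell$-stable. By Markov's
inequality, a.a.s.\ $N_\sigma(y)\le n^{1-I(x_0+3\eta)+\eta}$.

A symmetric matrix with independent centered entries bounded by $1$, whose
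variances sum to at most $\zeta^2$ in each row, has norm
$O(\zeta+\sqrt{\ln n})$ a.a.s.~\cite[Cor.~3.12, Rem.~3.13]{BvH}. Thus
$\|A-P\|_{\rm op}=O(\sqrt{\ln n})$. Also
$\|P\|^2\le\max P_{uv}\sum P_{uv}\le n^{\nu+o(1)}$. For
$r=\lceil n^{\nu+\eta}\rceil$ it follows that
\[
\bar\lambda_r\le\|A-P\|_{\rm op}+\|P\|/\sqrt r=O(\sqrt{\ln n}).
\]
Theorem~\ref{th:suf} now applies with $\kappa=O(1)$ and $\delta=1/n$. The
expected number of labels on $\mathcal E$ is
$O(N_\sigma(y))+n^{\nu+\eta+o(1)}$. For $\eta$ small enough, Markov's
inequality gives the claim.
\end{proof}

The probabilities may encode hidden geometry or competing partitions, and the
graph alone need not allow even weak recovery. The exponent $\nu$ cannot be
avoided, since a disjoint union of $n^\nu$ block models needs a label in each
of them.

The SBM of~\cite{GEAO} is the case $K=2$, $\nu=0$. The condition assumed there
implies $2(a-b)^2>a+b$, and hence the right inequality in~\eqref{eq:range}. At
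$a=4.5$, $b=2$, one of the settings simulated in~\cite{GEAO},
Corollary~\ref{cor:random} gives the exponent $s\approx0.83$, compared with
their bound of about $0.93$.

\section{Conclusion}

Sampling the nodes with close votes suffices for exact recovery on every graph,
at an additive cost that can be read off the top of the spectrum. The
condition $\bar d_1+\bar d_m>2\bar\lambda_r$ for this is sharp. Two gaps remain
between our bounds. We do not know whether adaptive sampling can remove the
factor $\log^2r$, or whether the overhead must grow with $\kappa$ as the slack
in this condition tends to zero.

\end{document}
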